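# From known supports to uniform recovery in block sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study compressed sensing with blocks of measurements drawn independently from an isotropic family of coherence $\gamma\le s$. Suppose that, for each support of size $s$ fixed in advance, $m_0$ random blocks make least squares stable with probability at least $1/2$. We show that $m_0^{1/3}(s\gamma)^{2/3}$ blocks then suffice for $\ell^1$ minimization to recover, stably and simultaneously, all signals whose sparsity is a small multiple of $s$. If the least squares matrices are also bounded in norm, $(m_0s\gamma)^{1/2}$ blocks suffice. These counts hold up to logarithms and to constants depending on the conditioning. We construct unitary matrices for which the second count is necessary for stable recovery, up to logarithms, whatever the decoder. As an application, about $\sqrt s$ discrete lines of the $p\times p$ Fourier plane are necessary and sufficient for stable uniform recovery when $p\ge 2s$ is prime.**

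Key-words: compressed sensing, blocks of measurements, uniform recovery, oracle least squares, $\ell^1$ minimization.

## I. Introduction

Many imaging devices acquire data by blocks, such as a line of frequencies or the outputs of several coils. Bigot, Boyer and Weiss [1] proposed to draw these blocks at random. They announced that a fixed $s$-sparse signal with random signs is recovered under two conditions. The first asks for about $s\gamma$ blocks, where $\gamma\ge1$ is the coherence, however large the blocks may be. The second makes the sampling matrix well conditioned on the support, and it can hold with far fewer blocks. This raises a basic question. *If a few blocks are enough when the support is known, how many are needed to recover every sparse signal?*

Later work refined the guarantees for a fixed signal [2], [3], [4]. In particular, the condition of [2] involves three quantities, one of which is at most the geometric mean of the two quantities of [1]. Adcock, Boyer and Brugiapaglia [5] introduced the comparison with the least squares oracle, which knows the support. They matched a sufficient condition for this oracle, for a fixed signal with random signs and under almost sure bounds on the blocks. The uniform theory of [6] covers general blocks, but it assumes a bound valid for all blocks and all signals at once.

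In this paper, we assume nothing about the blocks beyond their isotropy, their coherence and the success of the oracle on each support separately. Our results can be summarized as follows, for $\gamma\le s$ and up to logarithms. Suppose that the oracle improves on the count $s\gamma$ by a factor $R\ge1$.

- Uniform recovery by $\ell^1$ minimization improves on it by a factor at least $R^{1/3}$.
- If the oracle's matrices are also bounded in norm, the factor is at least $R^{1/2}$.
- The exponent $1/2$ cannot be increased in general.

These results do not follow from a restricted isometry property, which may fail under our assumptions (see Section IV-B).

## II. Problem setting

### A. Notation

Let $\boldsymbol B_1,\dots,\boldsymbol B_M$ be complex matrices with $n$ columns such that

$$\sum_{k=1}^M \boldsymbol B_k^*\boldsymbol B_k=\mathrm{Id}_n. \tag{1}$$

This covers partitions of the rows of a unitary matrix, as well as suitably weighted overlapping blocks.

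For a matrix $\boldsymbol H$, we write $\boldsymbol H^S$ for the submatrix of columns indexed by $S$. Its spectral norm, Frobenius norm and largest entry modulus are $\|\boldsymbol H\|_2$, $\|\boldsymbol H\|_F$ and $\|\boldsymbol H\|_\infty$. The canonical basis is $(e_i)$, and $\sigma_s(x)$ is the $\ell^1$ distance from $x$ to the $s$-sparse vectors. Constants $C,c$ are absolute, and $C_\alpha,c_\alpha$ depend only on $\alpha$.

### B. The sampling strategy

Fix a probability distribution $\Pi=(\pi_k)$ with positive weights. Let $\boldsymbol X$ equal $\boldsymbol B_k/\sqrt{\pi_k}$ with probability $\pi_k$, so that $\mathbb E\boldsymbol X^*\boldsymbol X=\mathrm{Id}_n$. Given independent copies $\boldsymbol X_1,\dots,\boldsymbol X_m$, we set

$$\widetilde{\boldsymbol A}_m=\frac1{\sqrt m}\begin{bmatrix}\boldsymbol X_1\\ \vdots\\ \boldsymbol X_m\end{bmatrix},\qquad \gamma=\max_{1\le k\le M}\frac{\|\boldsymbol B_k^*\boldsymbol B_k\|_\infty}{\pi_k}. \tag{2}$$

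Thus $\gamma\ge1$, and each column of $\boldsymbol X$ has squared norm at most $\gamma$.

### C. Minimization problem

From data $y$ with $\|y-\widetilde{\boldsymbol A}_mx\|_2\le\eta$, the signal $x$ is estimated by a solution $x^\sharp$ of

$$\min_{z\in\mathbb C^n}\|z\|_1\quad\text{subject to}\quad\|\widetilde{\boldsymbol A}_mz-y\|_2\le\eta. \tag{3}$$

## III. A uniform recovery result

We first formalize the success of the oracle.

**Definition III.1.** Let $0<\alpha\le1\le\beta\le\infty$. Condition $\mathcal O(s,m_0,\alpha,\beta)$ holds if, for every set $S$ of cardinality $s$,

$$\mathbb P\Big(\text{the spectrum of }(\widetilde{\boldsymbol A}_{m_0}^S)^*\widetilde{\boldsymbol A}_{m_0}^S\text{ lies in }[\alpha,\beta]\Big)\ge\frac12 .$$

The support is fixed before the draw, so every block may behave badly on many supports.

For $\beta=\infty$, this condition is necessary for stable recovery from $m_0$ blocks with probability $1/2$. Indeed, suppose that a decoder has error at most $\eta/\sqrt\alpha$ on the signals supported on $S$, for every $\eta$. Applying it to the midpoint of the data of $x$ and of $0$ gives $\|\widetilde{\boldsymbol A}_{m_0}x\|_2\ge\sqrt\alpha\|x\|_2$ for all such $x$.

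**Theorem III.2.** *Assume $\mathcal O(s,m_0,\alpha,\beta)$, and set*

$$\Phi=\min\Big\{(\beta m_0\,s\gamma)^{1/2},\ m_0^{1/3}(s\gamma)^{2/3}\Big\}.$$

*Let $0<\varepsilon<1$ and*

$$m\ge C_\alpha(\Phi+\gamma)\Big(\ln^2(2s\gamma)\ln(2n)+\ln\frac1\varepsilon\Big). \tag{4}$$

*Then, with probability at least $1-\varepsilon$,*

$$\|z\|_2\le C_\alpha\Big(\|\widetilde{\boldsymbol A}_mz\|_2+\frac{\|z\|_1}{\sqrt s}\Big)\quad\text{for all }z\in\mathbb C^n. \tag{5}$$

*On this event, for all $x\in\mathbb C^n$ and all $s_0\le s/(4C_\alpha)^2$, every solution of (3) satisfies*

$$\|x^\sharp-x\|_2\le4C_\alpha\Big(\eta+\frac{\sigma_{s_0}(x)}{\sqrt s}\Big). \tag{6}$$

In particular, all $s_0$-sparse signals are recovered exactly when $\eta=0$. If $\gamma\le s$, then $\gamma\le\Phi$ and the additive term $\gamma$ in (4) can be dropped.

The geometric mean cannot be improved in general.

**Theorem III.3.** *Let $\gamma,K,s,s'$ be positive integers such that $\gamma$ divides $K$, $K$ divides $s$, and $s'\ge s$. There is a unitary matrix, partitioned into blocks of equal size, whose coherence for the uniform distribution is $\gamma$ and which has the following properties.*

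*(i) Condition $\mathcal O(s',m_0,\frac12,\frac32)$ holds with $m_0=\lceil12K\ln(8s')\rceil$.*

*(ii) Build $\widetilde{\boldsymbol A}_m$ from any list of $m$ blocks, where $\theta:=2m/\sqrt{Ks\gamma}<1$. Then some $s$-sparse signal $x$ is not a solution of (3) for $\eta=0$. Moreover, there is an $s$-sparse $x'$ with*

$$\|x-x'\|_2\ge1,\qquad\|\widetilde{\boldsymbol A}_m(x-x')\|_2\le\theta .$$

In (ii), every decoder therefore amplifies the noise by a factor at least $1/\theta$ in the worst case. For $K=\gamma=1$ and $s'=s$, the oracle needs $O(\ln s)$ blocks, whereas uniform stable recovery needs at least of order $\sqrt s$.

The proofs are given in the Appendix. They build on Maurey's empirical method, as used in [7], [8], and on the small-ball method [9]. We sample a signal twice, so that $t$ coordinates yield $t^2$ products, a device reminiscent of [10]. The key point is a one-sided inequality, Lemma A.1, which needs no control on the blocks beyond their column norms. For $\beta=\infty$, we first damp each block with a few of its own columns, in the spirit of [11].

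## IV. Discussion and examples

### A. The two conditions of [1]

Suppose that $\|(\boldsymbol B_k^S)^*\boldsymbol B_k^S\|_2\le\rho_k$ for all $S$ of cardinality $s$, and let $\rho=\max_k\rho_k/\pi_k$.

We recall the matrix Chernoff bound [12]. Consider the average of $m$ i.i.d. positive semidefinite $d\times d$ matrices with mean $\mathrm{Id}$ and norm at most $\rho$. Its spectrum lies in $[\frac12,\frac32]$, except with probability at most

$$2d\exp\big(-m/(12\rho)\big). \tag{7}$$

Hence $m_0=\lceil12\rho\ln(4s)\rceil$ is admissible, and $\sqrt{\rho\cdot s\gamma}$ blocks suffice up to logarithms. The result of [1] involves the larger of $\rho$ and $s\gamma$. For one-row blocks, one can take $\rho=s\gamma$, which gives the usual count.

### B. Lines in the 2D Fourier domain

Let $p$ be prime, and let $\boldsymbol F$ be the unitary Fourier matrix on $\mathbb Z_p^2$. For each of the $p(p+1)$ affine lines $\ell$ of $\mathbb Z_p^2$, let $\boldsymbol F_\ell$ consist of the rows indexed by $\ell$. These lines wrap around the domain and overlap. The blocks $\boldsymbol F_\ell/\sqrt{p+1}$ satisfy (1), and we take $\Pi$ uniform.

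**Proposition IV.1.** *Let $s\le p/2$.*

*(i) If $m\ge C(\sqrt s\ln p+\ln(1/\varepsilon))$, then (5) and (6) hold with an absolute constant, with probability at least $1-\varepsilon$.*

*(ii) For any $m$ lines, there are $s$-sparse $x,x'$ with $\|x-x'\|_2\ge1$ and $\|\widetilde{\boldsymbol A}_m(x-x')\|_2\le3m/\sqrt s$.*

By comparison, $2s$ lines are necessary if they are all horizontal [2].

Note also that a suitable unit vector, supported on $s$ points of a line orthogonal to the first drawn line, satisfies $\|\widetilde{\boldsymbol A}_mx\|_2^2\ge s/m$. The restricted isometry property thus requires of order $s$ lines.

### C. Blocks that are bounded on every support

In Theorem III.3, each block has a large norm on a few supports. One may hope that $\rho$ times a power of $\ln n$ blocks suffice when this is excluded. We do not know whether this is true under (1). It is false for structured supports if isotropy is required only on the signal model.

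**Proposition IV.2.** *For infinitely many $n$, there are a partition of $\{1,\dots,n\}$ and a random block $\boldsymbol X$ with the following properties. Let $\mathcal M$ be the set of vectors having at most one nonzero entry in each part.*

*(i) For all $x\in\mathcal M$, $\mathbb E\|\boldsymbol Xx\|_2^2=\|x\|_2^2$, and $\|\boldsymbol Xx\|_2^2\le2\|x\|_2^2$ surely.*

*(ii) If $m\le\exp\big(c(\ln\ln n)^2/\ln\ln\ln n\big)$, then $\widetilde{\boldsymbol A}_m$ annihilates a nonzero element of $\mathcal M$ with probability at least $1/2$.*

The construction translates the private information retrieval scheme of Dvir and Gopi [13] into blocks of measurements.

## V. Conclusion

For isotropic blocks with $\gamma\le s$, any polynomial gain of the least squares oracle over the coherence bound carries over, with a smaller exponent, to uniform recovery by $\ell^1$ minimization. When the oracle's matrices are bounded above and below, the worst-case count is $\sqrt{m_0s\gamma}$ up to logarithms, in the range of Theorem III.3. When they are only bounded below, it lies between this value and $m_0^{1/3}(s\gamma)^{2/3}$. Closing this gap remains open, as does the question of Section IV-C.

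## Appendix: Proofs

### A. A lower bound for arbitrary blocks

Set $p_0=1/1200$.

**Lemma A.1.** *Let $\xi$ be a random vector in a real Euclidean space, with mean $\mu$ and $\|\xi\|\le L$, and let $\xi'$ be an independent copy. Let $Z,Z'$ be independent averages of $t$ independent copies of $\xi$. Set $U=\langle Z,Z'\rangle$ and $\bar\sigma=(\mathbb E\langle\xi,\xi'\rangle^2)^{1/2}/t$. Then $\mathbb EU=\|\mu\|^2$ and*

$$\operatorname{Var}U\le2\|\mu\|^2\bar\sigma+\bar\sigma^2, \tag{8}$$

$$\mathbb P\Big(U\le\tfrac32\|\mu\|^2+8L^2/t^2\Big)\ge p_0. \tag{9}$$

*Proof.* Let $\xi_0=\xi-\mu$ have covariance $\Sigma$. Put $\sigma=\|\Sigma\|_F/t$ and $b=4L^2/t^2$, so that $\|\xi_0\|^2\le bt^2$. Since $0\preceq\Sigma\preceq\mathbb E\xi\xi^T$, we have $\sigma\le\bar\sigma$.

With $Y=Z-\mu$ and $Y'=Z'-\mu$, write

$$D:=U-\|\mu\|^2=V+V'+W,\qquad V=\langle\mu,Y\rangle,\quad V'=\langle\mu,Y'\rangle,\quad W=\langle Y,Y'\rangle .$$

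The three terms are centered and uncorrelated. Moreover $\mathbb EW^2=\sigma^2$ and $v^2:=\mathbb EV^2=\langle\mu,\Sigma\mu\rangle/t\le\|\mu\|^2\sigma$. Thus $d^2:=\mathbb ED^2=2v^2+\sigma^2$, which gives (8).

If $\bar a$ is the average of $t$ independent copies of a centered vector $a$, expanding the fourth power gives

$$\mathbb E\|\bar a\|^4\le3t^{-2}(\mathbb E\|a\|^2)^2+t^{-3}\,\mathbb E\|a\|^4. \tag{10}$$

This yields $\mathbb EV^4\le3v^4+b\|\mu\|^2v^2$.

Next, $\mathbb E\langle\xi_0,\Sigma\xi_0\rangle=\mathbb E\langle\xi_0,\xi_0'\rangle^2=t^2\sigma^2$. The bound on $\|\xi_0\|$ then gives

$$\mathbb E\langle\xi_0,\Sigma\xi_0\rangle^2\le bt^5\sigma^3,\qquad\mathbb E\langle\xi_0,\xi_0'\rangle^4\le b^2t^6\sigma^2 .$$

Applying (10) first conditionally on $Y$, and then to each resulting term, we obtain

$$\begin{aligned}\mathbb EW^4&\le3t^{-2}\,\mathbb E\|\Sigma^{1/2}Y\|^4+t^{-3}\,\mathbb E\langle Y,\xi_0'\rangle^4\\&\le(9\sigma^4+3b\sigma^3)+(3b\sigma^3+b^2\sigma^2)=\sigma^2(3\sigma+b)^2 .\end{aligned}$$

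Let $\kappa=\|\mu\|^2/4+b$. Inequality (9) states that $\mathbb P(D\le2\kappa)\ge p_0$. If $d\le\kappa$, this follows from Chebyshev's inequality.

If $d>\kappa$, then $b\le d$ and $b\|\mu\|^2\le\kappa^2\le d^2$. Hence $\mathbb EV^4\le\frac54d^4$ and $\mathbb EW^4\le16d^4$, and Minkowski's inequality gives $\mathbb ED^4\le300d^4$. By Hölder's inequality,

$$\mathbb E|D|\ge d^3(\mathbb ED^4)^{-1/2}\ge d/\sqrt{300}.$$

Since $D$ is centered, $\frac12\mathbb E|D|=\mathbb E\max(-D,0)\le d\,\mathbb P(D<0)^{1/2}$. Therefore $\mathbb P(D<0)\ge p_0$. ∎

For a matrix $\boldsymbol X$ and a vector $x$ supported on $S$, define

$$w(\boldsymbol X,x):=\sum_{i,j}|x_i||x_j|\,|(\boldsymbol X^*\boldsymbol X)_{ij}|^2\le\sum_{i\in S}|x_i|^2\,\|(\boldsymbol X^S)^*\boldsymbol Xe_i\|_2^2. \tag{11}$$

The inequality follows from $2|x_i||x_j|\le|x_i|^2+|x_j|^2$.

**Proposition A.2.** *Let $\boldsymbol X$ be a finitely valued random matrix, not necessarily isotropic, with $n$ columns of squared norm at most $\gamma$. Let $0<\alpha\le1\le K\le\Psi$ and $Ks\gamma\le\Psi^2$. Let $\mathcal E$ be the set of $s$-sparse unit vectors $x$ such that*

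$$\mathbb E\Big[\min(\|\boldsymbol Xx\|_2^2,K)\,\mathbf 1\{s\,w(\boldsymbol X,x)\le\Psi^2\}\Big]\ge\alpha. \tag{12}$$

*If $m\ge C_\alpha\big(\Psi\ln^2(2K)\ln(2n)+K\ln(1/\varepsilon)\big)$, then with probability at least $1-\varepsilon$, every $x\in\mathcal E$ satisfies $\|\widetilde{\boldsymbol A}_mx\|_2^2\ge\alpha/128$.*

*Proof. Step 1: a finite family of tests.* Let $\Lambda$ be the set of numbers $2^j\alpha/2$, $j\ge0$, that do not exceed $K$. For $\lambda\in\Lambda$, put

$$a=\frac{256}{p_0},\qquad t_\lambda=\Big\lceil\frac{a\Psi}\lambda\Big\rceil,\qquad\delta=\frac\alpha{32K},\qquad r=\Big\lceil\frac8{p_0}\ln\frac1\delta\Big\rceil .$$

Let $\mathcal A$ consist of $0$ and the $4n$ vectors $\pm\sqrt{2s}\,e_j$, $\pm\mathrm i\sqrt{2s}\,e_j$. A *test of level $\lambda$* is a list $(z_j,z_j')_{j\le r}$ of averages of $t_\lambda$ elements of $\mathcal A$. It *accepts* a block $\boldsymbol X$ if at most $p_0r/2$ of the numbers

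$$U_j=\operatorname{Re}\langle\boldsymbol Xz_j,\boldsymbol Xz_j'\rangle$$

are at most $\lambda/2$. There are at most $(4n+1)^{2rt_\lambda}$ tests of level $\lambda$.

For a given test, let $P$ be the probability that it accepts $\boldsymbol X$, and $\widehat P$ the fraction of $\boldsymbol X_1,\dots,\boldsymbol X_m$ that it accepts. Since $\mathbb Ee^{-m\widehat P}\le e^{-mP/2}$, we have $\mathbb P(\widehat P<P/2-u/m)\le e^{-u}$. With probability at least $1-\varepsilon$, all tests of all levels therefore satisfy

$$\widehat P\ge\frac P2-\frac{u_\lambda}m,\qquad u_\lambda=2rt_\lambda\ln(4n+1)+\ln\frac{|\Lambda|}\varepsilon. \tag{13}$$

From now on we fix a draw satisfying (13), and a vector $x\in\mathcal E$.

*Step 2: a random test attached to $x$.* Define a random $\zeta\in\mathcal A$ as follows. For each $j$, it equals

- $\sqrt{2s}\operatorname{sgn}(\operatorname{Re}x_j)\,e_j$ with probability $|\operatorname{Re}x_j|/\sqrt{2s}$,
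- $\mathrm i\sqrt{2s}\operatorname{sgn}(\operatorname{Im}x_j)\,e_j$ with probability $|\operatorname{Im}x_j|/\sqrt{2s}$.

Otherwise it equals $0$. Index $j$ occurs with probability at most $|x_j|/\sqrt s$, so $\zeta$ is well defined, and $\mathbb E\zeta=x$. We build a test of level $\lambda$ from $2rt_\lambda$ independent copies of $\zeta$.

Fix a value of $\boldsymbol X$ and put $f=\|\boldsymbol Xx\|_2^2$. Lemma A.1 applies to $\xi=\boldsymbol X\zeta$, for the real part of the inner product, with

$$\|\mu\|^2=f,\qquad L^2=2s\gamma,\qquad\bar\sigma\le2\sqrt{s\,w(\boldsymbol X,x)}\,/\,t_\lambda .$$

- Suppose $f<\lambda/4$. Since $s\gamma\lambda\le\Psi^2$, we have $\frac32f+8L^2/t_\lambda^2\le\frac38\lambda+16\lambda/a^2\le\lambda/2$. By (9), each $U_j$ is at most $\lambda/2$ with probability at least $p_0$. By Chernoff's bound, the test accepts with probability at most $e^{-p_0r/8}\le\delta$.
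- Suppose $f\ge\lambda$ and $s\,w(\boldsymbol X,x)\le\Psi^2$. Then $\bar\sigma\le2f/a$, and (8) gives $\operatorname{Var}U_j\le8f^2/a$. Hence $\mathbb P(U_j\le\lambda/2)\le32/a=p_0/8$. By Markov's inequality, the test accepts with probability at least $3/4$.

*Step 3: summing over the levels.* Let $f_k=\|\boldsymbol X_kx\|_2^2$. Averaging (13) over the random test gives

$$\frac1m\sum_{k=1}^m\mathbf 1\{f_k\ge\lambda/4\}+\delta\ \ge\ \frac38\,\mathbb P\big(f\ge\lambda,\ s\,w(\boldsymbol X,x)\le\Psi^2\big)-\frac{u_\lambda}m .$$

We multiply by $\lambda$ and sum over $\Lambda$, using

$$\sum_{\lambda\le4f_k}\lambda\le8f_k,\qquad\sum_\lambda\lambda\le2K,\qquad\sum_{\lambda\le f}\lambda\ge\min(f,K)-\frac\alpha2 .$$

Together with (12), this yields

$$8\|\widetilde{\boldsymbol A}_mx\|_2^2+\frac\alpha{16}\ge\frac{3\alpha}{16}-\frac1m\sum_\lambda\lambda u_\lambda .$$

Finally, $\lambda t_\lambda\le(a+1)\Psi$, and both $r$ and $|\Lambda|$ are at most $C_\alpha\ln(2K)$. The assumption on $m$ thus makes the last term at most $\alpha/16$. ∎

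We also use the following standard form of Maurey's argument.

**Lemma A.3.** *Suppose that the columns of $\boldsymbol H$ indexed by the support of $z$ have norm at most $\nu$. There is a random $s$-sparse vector $z'$, supported within the support of $z$, such that $\mathbb Ez'=z$ and $\mathbb E\|\boldsymbol H(z'-z)\|_2^2\le\nu^2\|z\|_1^2/s$.*

*Proof.* For $z\ne0$, average $s$ independent vectors, each equal to $\|z\|_1\operatorname{sgn}(z_j)e_j$ with probability $|z_j|/\|z\|_1$. ∎

### B. Proof of Theorem III.2

We first show that, with probability at least $1-\varepsilon/2$,

$$\|\widetilde{\boldsymbol A}_mx\|_2^2\ge c_\alpha\|x\|_2^2\quad\text{for all $s$-sparse }x. \tag{14}$$

Below, $x$ is a unit vector supported on a set $S$ of cardinality $s$.

**Case 1: $\Phi\ge s\gamma$.** We always have $\|\boldsymbol Xx\|_2^2\le s\gamma$ and $w(\boldsymbol X,x)\le s\gamma^2$. By isotropy, (12) holds with $K=\Psi=s\gamma$, and (14) follows from Proposition A.2.

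**Case 2: $\Phi=(\beta m_0s\gamma)^{1/2}<s\gamma$.** Let $K=\beta m_0\le\Phi$. On the event of Definition III.1, all $m_0$ blocks satisfy $\|\boldsymbol X_k^S\|_2^2\le K$, and the average of the $\|\boldsymbol X_kx\|_2^2$ is at least $\alpha$. Hence

$$\mathbb E\big[\|\boldsymbol Xx\|_2^2\,\mathbf 1\{\|\boldsymbol X^S\|_2^2\le K\}\big]\ge\alpha/2 .$$

When $\|\boldsymbol X^S\|_2^2\le K$, we have $\|\boldsymbol Xx\|_2^2\le K$, and (11) gives $w(\boldsymbol X,x)\le K\gamma$. So (12) holds with $\Psi=\Phi$ and $\alpha/2$ in place of $\alpha$, and (14) follows.

**Case 3: $\Phi=m_0^{1/3}(s\gamma)^{2/3}<s\gamma$.** Let $K=m_0<s\gamma$ and $\boldsymbol Y=\boldsymbol X^S$, and regard $x$ as an element of $\mathbb C^S$.

*Step 1: a consequence of the oracle condition.* Define

$$g=\min_{z\in\mathbb C^S}\ \|\boldsymbol Y(x-z)\|_2^2+K\|z\|_2^2\ \in[0,K].$$

The minimizer is $z=(K\,\mathrm{Id}+\boldsymbol Y^*\boldsymbol Y)^{-1}\boldsymbol Y^*\boldsymbol Yx$. The residual $y=\boldsymbol Y(x-z)$ satisfies $\boldsymbol Y^*y=Kz$, and so

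$$g=K\langle z,x\rangle=\langle y,\boldsymbol Yx\rangle=\|y\|_2^2+\|\boldsymbol Y^*y\|_2^2/K. \tag{15}$$

We claim that $\bar g:=\mathbb Eg\ge\alpha/32$.

The matrix $\boldsymbol N=K\,\mathbb E[(K\,\mathrm{Id}+\boldsymbol Y^*\boldsymbol Y)^{-1}\boldsymbol Y^*\boldsymbol Y]$ satisfies $0\preceq\boldsymbol N\preceq\mathbb E\boldsymbol Y^*\boldsymbol Y=\mathrm{Id}$. Thus

$$K^2\|\mathbb Ez\|_2^2=\|\boldsymbol Nx\|_2^2\le\langle x,\boldsymbol Nx\rangle=\bar g .$$

Also $\mathbb E\|z\|_2^2\le\bar g/K$. A sum of at most $K$ independent copies of $z$ therefore has expected squared norm at most $2\bar g$.

Take $K$ independent blocks, with associated $\boldsymbol Y_k,z_k,y_k$, and let $h=\sum_kz_k$. Then

$$\boldsymbol Y_k(x-h)=y_k-\boldsymbol Y_k(h-z_k),$$

where $h-z_k$ is independent of $\boldsymbol Y_k$. By isotropy, $\mathbb E\|\widetilde{\boldsymbol A}_{m_0}^S(x-h)\|_2^2\le2\bar g+4\bar g$. On the event of Definition III.1,

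$$1\le2\|x-h\|_2^2+2\|h\|_2^2\le\frac2\alpha\|\widetilde{\boldsymbol A}_{m_0}^S(x-h)\|_2^2+2\|h\|_2^2 .$$

Taking expectations gives $\frac12\le12\bar g/\alpha+4\bar g$, which proves the claim.

*Step 2: damping the blocks.* Let $T=\lceil(s\gamma/K)^{2/3}\rceil$. For a list $\tau=(i_1,\dots,i_J)$ of $J<T$ indices, set

$$\boldsymbol W_\tau=\Big(\mathrm{Id}+\frac1\gamma\sum_{j=1}^J(\boldsymbol Xe_{i_j})(\boldsymbol Xe_{i_j})^*\Big)^{-1},\qquad\boldsymbol X_\tau=\boldsymbol W_\tau^{1/2}\boldsymbol X .$$

Then $\|\boldsymbol X_\tau u\|_2\le\|\boldsymbol Xu\|_2$ for every $u$.

Fix $\boldsymbol X$. Choose $J$ uniformly in $\{0,\dots,T-1\}$ and $i_1,i_2,\dots$ uniformly in $S$, all independently. Since $J\le s\gamma/K$, (15) gives

$$\mathbb E_\tau\,y^*\boldsymbol W_\tau^{-1}y=\|y\|_2^2+\frac{\mathbb EJ}{s\gamma}\|\boldsymbol Y^*y\|_2^2\le g .$$

By (15) and the Cauchy–Schwarz inequality, $g^2\le(y^*\boldsymbol W_\tau^{-1}y)\,\|\boldsymbol X_\tau x\|_2^2$. Markov's inequality now yields

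$$\mathbb P_\tau\big(\|\boldsymbol X_\tau x\|_2^2\ge g/2\big)\ge\tfrac12. \tag{16}$$

Let $\boldsymbol W_j$ correspond to the first $j$ indices, and let $u=\boldsymbol Xe_{i_{j+1}}$. For any fixed $v$, the Sherman–Morrison formula gives

$$v^*\boldsymbol W_jv-v^*\boldsymbol W_{j+1}v=\frac{|u^*\boldsymbol W_jv|^2}{\gamma+u^*\boldsymbol W_ju}\ge\frac{|u^*\boldsymbol W_jv|^2}{2\gamma}.$$

The mean of the right-hand side over $i_{j+1}$ is $\|\boldsymbol Y^*\boldsymbol W_jv\|_2^2/(2s\gamma)$. Summing over $j<T$, the left-hand side telescopes, and we get

$$\mathbb E_\tau\|\boldsymbol Y^*\boldsymbol W_\tau v\|_2^2\le2s\gamma\|v\|_2^2/T .$$

We take $v=\boldsymbol Xe_i$ and apply (11) to $\boldsymbol X_\tau$. This gives $\mathbb E_\tau[s\,w(\boldsymbol X_\tau,x)]\le2(s\gamma)^2/T\le2\Phi^2$. Hence

$$\mathbb P_\tau\big(s\,w(\boldsymbol X_\tau,x)\le9\Phi^2\big)\ge\tfrac34. \tag{17}$$

*Step 3: a union bound.* The events in (16) and (17) occur together with probability at least $1/4$. Averaging over $\boldsymbol X$, we find a deterministic list $\tau$, depending on $x$, such that

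$$\mathbb E\Big[\min(\|\boldsymbol X_\tau x\|_2^2,K)\,\mathbf 1\{s\,w(\boldsymbol X_\tau,x)\le9\Phi^2\}\Big]\ge\frac{\bar g}8\ge\frac\alpha{256}.$$

There are at most $(2n)^T$ lists. For each of them, we apply Proposition A.2 to $\boldsymbol X_\tau$, with $\Psi=3\Phi$, with $\alpha/256$ in place of $\alpha$, and with failure probability $\frac\varepsilon2(2n)^{-T}$. Its hypotheses follow from (4), because $K\le\Phi$, $Ks\gamma\le\Phi^2$ and $KT\le2\Phi$. Since $\|\boldsymbol X_\tau x\|_2\le\|\boldsymbol Xx\|_2$, this proves (14).

**End of the proof.** We pass from (14) to (5) by the argument of [14], [15]. By Chernoff's bound, all columns of $\widetilde{\boldsymbol A}_m$ have squared norm at most $2$, except with probability at most $ne^{-m/(3\gamma)}\le\varepsilon/2$. For any $z$, Lemma A.3 and (14) then give

$$c_\alpha\|z\|_2^2\le c_\alpha\,\mathbb E\|z'\|_2^2\le\mathbb E\|\widetilde{\boldsymbol A}_mz'\|_2^2\le\|\widetilde{\boldsymbol A}_mz\|_2^2+2\|z\|_1^2/s,$$

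which implies (5).

Finally, $h=x^\sharp-x$ satisfies $\|\widetilde{\boldsymbol A}_mh\|_2\le2\eta$. From $\|x^\sharp\|_1\le\|x\|_1$ we get $\|h\|_1\le2\sqrt{s_0}\|h\|_2+2\sigma_{s_0}(x)$. Inserting both bounds into (5) gives (6). ∎

### C. Proof of Theorem III.3

*Construction.* Take a prime $q\ge4m_0s'^2$ and a $2\times2$ matrix $Q$ over $\mathbb Z_q$ with no eigenvalue in $\mathbb Z_q$. The $q^2$ lines

$$\ell_a=\{(t,(t\,\mathrm{Id}+Q)a):t\in\mathbb Z_q\},\qquad a\in\mathbb Z_q^2,$$

partition $\mathbb Z_q^3$, because every $t\,\mathrm{Id}+Q$ is invertible.

Let $\boldsymbol F_{\ell_a}$ be the corresponding rows of the unitary Fourier matrix of $\mathbb Z_q^3$, and let $\boldsymbol G_a=q^2\boldsymbol F_{\ell_a}^*\boldsymbol F_{\ell_a}$. This matrix has unit diagonal, and

$$|\boldsymbol G_a(u,u')|=\mathbf 1\{(1,a)\cdot(u-u')=0\}. \tag{18}$$

For $u\ne u'$, this entry is nonzero for at most a fraction $1/q$ of the values of $a$.

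Put $d=s/K$. A signal consists of one vector of $\mathbb C^K\otimes\mathbb C^d$ at each *site* $u\in\mathbb Z_q^3$. Write $\boldsymbol D_j$ for the unitary Fourier matrix of size $j$, and let $\boldsymbol U=\bigoplus_u\boldsymbol U_u$, where

$$\boldsymbol U_0=\boldsymbol D_K\otimes\boldsymbol D_d,\qquad\boldsymbol U_u=(\mathrm{Id}_\gamma\otimes\boldsymbol D_{K/\gamma})\otimes\mathrm{Id}_d\quad(u\ne0).$$

The $q^2K$ blocks

$$\boldsymbol B_{a,c}=(\boldsymbol F_{\ell_a}\otimes e_c^*\otimes\mathrm{Id}_d)\,\boldsymbol U,\qquad a\in\mathbb Z_q^2,\quad1\le c\le K,$$

partition a unitary matrix. For the uniform distribution,

$$\boldsymbol X^*\boldsymbol X=K\,\boldsymbol U^*(\boldsymbol G_a\otimes e_ce_c^*\otimes\mathrm{Id}_d)\,\boldsymbol U. \tag{19}$$

The matrix $\mathrm{Id}_\gamma\otimes\boldsymbol D_{K/\gamma}$ splits $\{1,\dots,K\}$ into $\gamma$ groups. At site $0$, the diagonal entries of (19) equal $1$. At the other sites, they equal $\gamma$ on the group of $c$ and $0$ elsewhere. The coherence is thus $\gamma$.

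*Proof of (i).* A set $S$ of cardinality $s'$ meets at most $s'$ sites. Except with probability at most $m_0s'^2/q\le1/4$, all $m_0$ drawn matrices $\boldsymbol G_a$ restrict to the identity on these sites. In that case, replacing $\boldsymbol G_a$ by $\mathrm{Id}$ in (19) does not change the restrictions to $S$.

The modified matrices are i.i.d. and positive semidefinite, with mean $\mathrm{Id}$ and norm $K$. By (7), their average restricted to $S$ has spectrum in $[\frac12,\frac32]$, except with probability at most $1/4$.

*Proof of (ii).* Choose a group used at most $m/\gamma$ times in the list, and in it an index $c$ used at most $m/K$ times. Let

$$x=\boldsymbol U^*(e_0\otimes e_c\otimes e_1).$$

This vector has $s$ nonzero entries, all at site $0$ and of modulus $s^{-1/2}$. Let $I$ be the set of $a$ such that $(a,c)$ is listed, so that $|I|\le m/K$. The orthogonal projection of $x$ onto the row space of $\widetilde{\boldsymbol A}_m$ is

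$$\sum_{a\in I}\boldsymbol U^*\big(q^{-2}\boldsymbol G_ae_0\otimes e_c\otimes e_1\big)=\frac{|I|}{q^2}\,x+z_0,$$

where $z_0$ is supported on the sites $u\ne0$ and on the group of $c$.

By (18), $\|q^{-2}\boldsymbol G_ae_0\|_1=1$, so $\|z_0\|_1\le|I|\sqrt{K/\gamma}$. Since $|I|\le q^2/2$, the vector $z=z_0/(1-|I|/q^2)$ satisfies

$$\widetilde{\boldsymbol A}_mz=\widetilde{\boldsymbol A}_mx,\qquad\|z\|_1\le\frac{2m}{\sqrt{K\gamma}}=\theta\sqrt s<\|x\|_1 .$$

Hence $x$ does not solve (3).

By the choice of the group, the columns of $\widetilde{\boldsymbol A}_m$ on the support of $z$ have norm at most $1$. Lemma A.3 provides an $s$-sparse $x'$ with $\|\widetilde{\boldsymbol A}_m(x'-z)\|_2\le\theta$. Its support is disjoint from that of $x$, so $\|x-x'\|_2\ge1$. ∎

### D. Proof of Proposition IV.1

For the line $\kappa+\mathbb Z_p\vartheta$,

$$(\boldsymbol X^*\boldsymbol X)_{ij}=e^{2\pi\mathrm i\,\kappa\cdot(i-j)/p}\;\mathbf 1\{\vartheta\cdot(i-j)=0\}.$$

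All columns thus have norm $1$. Two distinct pixels *collide*, meaning that this entry is nonzero, with probability $1/(p+1)$.

(i) Let $x$ be an $s$-sparse unit vector. Let $g\le1$ be the sum of $|x_i|^2$ over the pixels of its support that collide with no other such pixel. The matrix $\boldsymbol X^*\boldsymbol X$ is positive semidefinite and block diagonal along the collision classes, so $\|\boldsymbol Xx\|_2^2\ge g$.

Moreover $\mathbb Eg\ge1-s/p\ge1/2$, and $\mathbb E\,w(\boldsymbol X,x)\le1+s/(p+1)\le2$. Hence $w(\boldsymbol X,x)>8$ has probability at most $1/4$, and (12) holds with $K=1$, $\Psi=\sqrt{8s}$ and $\alpha=1/4$. Proposition A.2 gives (14), and we conclude as in Appendix B.

(ii) The argument is a depth-one version of the tree vectors of [16]. Let $x=e_0$ and $z=\sum_\ell\boldsymbol F_\ell^*\boldsymbol F_\ell x$, where the sum runs over the distinct listed lines. Then $\|z\|_1\le m$ and $|z(0)|\le m/p$.

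The Fourier transform of $z$ is $N/p$, where $N$ counts the distinct listed lines through a frequency. On each listed line, $N\ge1$ and $\sum(N-1)\le m$. It follows that $\|\widetilde{\boldsymbol A}_m(z-x)\|_2\le m/\sqrt p$.

Applying Lemma A.3 to $z-z(0)e_0$, we obtain an $s$-sparse $x'$ that vanishes at $0$ and satisfies

$$\|\widetilde{\boldsymbol A}_m(x-x')\|_2\le\frac m{\sqrt p}+\frac mp+\frac m{\sqrt s}\le\frac{3m}{\sqrt s}.\qquad∎$$

### E. Proof of Proposition IV.2

We use Grolmusz's theorem [17], in the form stated in [13]. For arbitrarily large $h$, there are $N\ge\exp(c\ln^2h/\ln\ln h)$ pairs $u_k,v_k\in\mathbb Z_6^h$ such that $u_k\cdot v_k=0$ and $u_k\cdot v_j\in\{1,3,4\}$ for $j\ne k$. Below, these vectors are reduced modulo $2$ or $3$ as needed.

Index the coordinates by $(z,a)\in\mathbb Z_2^h\times\mathbb Z_3^{h+1}$, with one part for each $z$. Thus $n=3\cdot6^h$. Let $\omega=e^{2\pi\mathrm i/3}$ and $\phi_k=(1,-u_k)\in\mathbb Z_3^{h+1}$. For $k\le N$ and $c\in\mathbb Z_3$, both drawn uniformly, define

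$$\sqrt2\,(\boldsymbol X_{k,c}x)_z=\sum_a\omega^{\phi_k\cdot a}x_{z,a}-\omega^{2c(-1)^{v_k\cdot z}}\sum_a\omega^{-\phi_k\cdot a}x_{z+u_k,a}.$$

For $x\in\mathcal M$, each sum has at most one nonzero term. This gives $\|\boldsymbol X_{k,c}x\|_2^2\le2\|x\|_2^2$. Averaging over $c$ cancels the cross terms, which completes (i).

For $b\in\mathbb Z_3^N$, set $a_b(z)=\sum_jb_j(-1)^{v_j\cdot z}(1,v_j)$. In $\phi_k\cdot a_b(z)$, the terms with $u_k\cdot v_j\in\{1,4\}$ vanish modulo $3$. Those with $u_k\cdot v_j=3$ change sign under $z\mapsto z+u_k$, while the term $j=k$ does not. Hence

$$\phi_k\cdot a_b(z)+\phi_k\cdot a_b(z+u_k)=2b_k(-1)^{v_k\cdot z}.$$

The indicator vector of the graph of $a_b$ belongs to $\mathcal M$, and this identity shows that it is annihilated by $\boldsymbol X_{k,b_k}$ for every $k$.

If $m\le\sqrt N$, the drawn indices $k$ are distinct with probability at least $1/2$. We can then choose $b$ with $b_k=c$ for every drawn pair $(k,c)$. Since $h$ is of order $\ln n$, this proves (ii). ∎
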